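# Time-Uniform Convergence of Sequential Monte Carlo Methods for Detectable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Crisan and Doucet bounded the mean square error of a sequential Monte Carlo (SMC) method with $N$ particles by $c_t/N$, and asked for which models and algorithms $c_t$ does not grow with the time $t$. We show that detectability of the model is enough, provided that the algorithm contains a suitable Markov chain Monte Carlo (MCMC) step.

We consider exponentially detectable state space models with finite memory, Lipschitz coefficients and additive noises of Gaussian or Laplace type. The signal may be nonlinear, unstable and only partly observed. The algorithm uses bounded importance weights, a standard selection scheme, and a block move of fixed length whose expected cost per particle can be kept bounded. For bounded functions of the most recent states, $c_t$ is bounded whenever some trajectory fits the data with bounded residuals. It is bounded in probability, uniformly in $t$, when the model generates the data.

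For time-invariant linear Gaussian models, detectability is also necessary for the basic version of the method. The move cannot simply be dropped: with any number of particles, the bootstrap filter almost surely loses a signal whose acceleration is a random walk.

**Keywords:** Detectability, Filter stability, Markov chain Monte Carlo, Non-ergodic signal, Sequential Monte Carlo, Uniform convergence.

## 1 Introduction

A filter is usually meant to run indefinitely at a fixed cost per observation. For linear Gaussian models, the Kalman filter does so with bounded error as soon as the model is *detectable*, meaning that whatever the observations cannot see dies out by itself. The signal need not be ergodic, and in target tracking it seldom is. This paper establishes a counterpart of that fact for particle approximations of nonlinear filters.

Crisan & Doucet (2000) analysed a general SMC method made of importance sampling, selection, and an MCMC step of the kind introduced by Gilks & Berzuini (2001). They obtained a mean square error of at most $c_t/N$ for a fixed observation record. They left open which models and algorithms admit a constant independent of $t$.

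The classical answer requires a strongly mixing signal (Del Moral & Guionnet, 2001), which excludes most models on unbounded spaces. Later work has relaxed this in several directions.

For ergodic signals, van Handel (2009) proved convergence in time average under a tightness condition, without a rate. Whiteley (2013) and Douc, Moulines & Olsson (2014) controlled the asymptotic variance, so that $N\to\infty$ is taken before $t\to\infty$. Del Moral, Gerber & Jasra (2026) obtained the rate $1/N$ uniformly in time for time-homogeneous Feynman–Kac models whose free motion satisfies a drift condition.

For non-ergodic signals, Oudjane & Rubenthaler (2005) and Heine & Crisan (2008) built uniformly convergent approximations when each observation localizes the state. Del Moral & Gerber (2026) also allow unstable signals, with confinement supplied by the likelihoods. Their particle bounds concern the maximal error up to a horizon and grow slowly with it. For data generated by the model, their condition on the observations holds only over finite horizons.

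We know of no bound of order $1/N$, with a constant that does not grow in time, for a general class of unstable and partly observed signals. Our results are as follows.

- Consider an exponentially detectable model with finite memory, Lipschitz coefficients and noises of Gaussian or Laplace type. A block move every $L$ steps then gives the rate $1/N$ uniformly in time, for bounded functions of recent states (Theorems 1 and 2). The length $L$ depends on neither $N$, $t$ nor the data. The constant is bounded for data with bounded residuals, and bounded in probability for data from the model.
- This holds for any importance kernel with bounded weights, and for multinomial, residual or stratified selection. Every model in the class admits a move of bounded expected cost (Lemma 1).
- Under the same assumptions on the model and data, the optimal filter forgets its initial state exponentially fast (Lemma 4). See Douc, Gassiat, Landelle & Moulines (2010) for earlier results on forgetting with non-ergodic signals.
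- For time-invariant linear Gaussian models, the basic version of the method converges uniformly for some $L$ if and only if the model is detectable (Theorem 3).
- Without the move, the bootstrap filter of Gordon, Salmond & Smith (1993) almost surely loses a signal whose acceleration is a random walk (Theorem 4). Divergence for transient free motions was observed in diffusion Monte Carlo by Caffarel, Del Moral & de Montella (2024). Our example has no exponential instability.

Several ingredients come from elsewhere. The notion of detectability is the exponential form of the incremental one of Sontag & Wang (1997). Revising a block of recent states is the principle of moving horizon estimation (Rao, Rawlings & Mayne, 2003) and of block sampling (Doucet, Briers & Sénécal, 2006). Our two discrete moves are instances of constructions by Liu & Sabatti (2000) and Neal (2003). Lemma 2 is in the spirit of the superstability estimates of Ruelle (1976). We also use the weighted distance of Hairer & Mattingly (2011) and the telescoping sum of Del Moral & Guionnet (2001). The main new steps are Lemma 2, which derives localization of the posterior from detectability, and Lemma 6, which transfers it to the particles uniformly in $N$.

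Section 2 describes the model and Section 3 the algorithm. Section 4 contains the convergence results. Section 5 applies them and gives the two negative results. Proofs are collected in the Appendix.

## 2 Problem Statement

The signal $X_t$ takes values in $\mathbb R^{n_x}$ and the observation $Y_t$ in $\mathbb R^{n_y}$. Fix a memory length $p\ge1$. For a path $x=(x_u)_{u\ge 1-p}$, write $x_{i:j}\triangleq(x_i,\dots,x_j)$, $x_{:t}\triangleq x_{1-p:t}$ and $z_t\triangleq x_{t-p+1:t}$. With $Z_t\triangleq X_{t-p+1:t}$, the model is
$$X_t=a_t(Z_{t-1})+\xi_t,\qquad Y_t=h_t(Z_t)+\omega_t,\qquad t\ge1. \tag{1}$$
Here $Z_0\sim\pi_0$, the noises $\xi_t$ and $\omega_t$ have densities $k_t$ and $g_t$, and all these variables are independent.

Given a record $y$, the *residual* and the *likelihood factor* of a path are
$$R_t(x)\triangleq\big(x_t-a_t(z_{t-1}),\;y_t-h_t(z_t)\big),\qquad \ell_t(x)\triangleq k_t\big(x_t-a_t(z_{t-1})\big)\,g_t\big(y_t-h_t(z_t)\big).$$
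The posterior distribution is $\pi_t(dx_{:t})\propto\pi_0(dz_0)\prod_{u=1}^t\ell_u(x)\,dx_u$.

**Assumptions.** There are constants $\alpha\ge1$, $\kappa\ge1$ and $\vartheta\in(0,1)$ with the following properties.

**1-A.** *Noises.* We have $\int e^{|z|^\alpha/\kappa}\pi_0(dz)\le\kappa$, and for all $t$ both $k_t$ and $g_t$ lie between $\kappa^{-1}e^{-\kappa|\cdot|^\alpha}$ and $\kappa e^{-|\cdot|^\alpha/\kappa}$.

**2-A.** *Coefficients.* The functions $a_t$ and $h_t$ are $\kappa$-Lipschitz.

**3-A.** *Detectability.* For any two paths $x,x'$ and any $0\le s<t$,
$$|x_t-x'_t|\le\kappa\vartheta^{t-s}|z_s-z'_s|+\kappa\sum_{u=s+1}^t\vartheta^{t-u}|R_u(x)-R_u(x')|.$$

Assumption 1-A covers nondegenerate Gaussian noises and their finite mixtures ($\alpha=2$), as well as Laplace and logistic noises ($\alpha=1$). Assumption 3-A does not involve $y$. It says that two trajectories with nearly the same inputs and outputs approach each other. No stability is required of $a_t$.

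We write $(\mu,f)\triangleq\int f\,d\mu$ and $\|f\|\triangleq\sup|f|$. For $s\le t$, let $\Gamma_{s,t}$ be the kernel that keeps $x_{:s}$ and extends it by the measure $\prod_{u=s+1}^t\ell_u(x)\,dx_u$. Put
$$H_{s,t}\triangleq\Gamma_{s,t}1,\qquad P_{s,t}\triangleq\Gamma_{s,t}/H_{s,t}.$$
Thus $H_{s,t}$ is a function of $z_s$ with $0<H_{s,t}\le\kappa^{t-s}$, and $P_{s,t}$ is the law of the path given $x_{:s}$ and $y_{1:t}$.

## 3 A Sequential Monte Carlo Method with Block Moves

### 3.1 Algorithm

Fix a block length $L$. At time $0$, draw $N$ independent particles from $\pi_0$. At each time $t\ge1$, carry out three steps.

**Step 1: *Importance sampling step.*** Independently for each $i$, extend the path $x^{(i)}_{:t-1}$ by a draw $\widetilde x^{(i)}_t$ from a density $q^{(i)}_t$. Give the extended path the weight $w^{(i)}_t\triangleq\ell_t(\widetilde x^{(i)}_{:t})/q^{(i)}_t(\widetilde x^{(i)}_t)$.

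**Step 2: *Selection step.*** Draw indices $I_1,\dots,I_N$ and set $\ddot x^{(i)}_{:t}\triangleq\widetilde x^{(I_i)}_{:t}$.

**Step 3: *MCMC step.*** Independently for each $i$, draw $x^{(i)}_{:t}\sim K_t(\ddot x^{(i)}_{:t},\cdot)$.

We denote by $\pi^N_t$ the empirical measure of the particles at the end of time $t$, and by $\mathcal F_t$ the history of the algorithm up to then.

**Assumptions.**

**1-B.** *Weights.* There is $W\ge1$ such that $\ell_t(x^{(i)}_{:t-1},\cdot)\le Wq^{(i)}_t$. The density $q_t^{(i)}$ may depend on $y_{1:t}$ and on $\mathcal F_{t-1}$.

**2-B.** *Selection.* Given all that precedes them, the indices are independent, and the expected number of copies of particle $i$ is $Nw^{(i)}_t/\sum_jw^{(j)}_t$.

**3-B.** *Moves.* Let $s$ be the largest multiple of $L$ strictly below $t$. The kernel $K_t$ does not depend on the population, does not change $x_{:s}$, and satisfies $P_{s,t}K_t=P_{s,t}$. If $t=s+L$, it is one of the three block moves of Section 3.2.

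Inside a block, $K_t$ is otherwise arbitrary and may be the identity.

### 3.2 Implementation Issues

The prior and the optimal importance distribution satisfy 1-B with $W=\kappa$. Any mixture that gives a fixed weight to the prior also satisfies 1-B. Multinomial, residual and stratified selection satisfy 2-B.

Let $t=s+L$. Each block move draws a new block $x_{s+1:t}$ from the probability measure proportional to
$$\prod_{u=s+1}^t\ell_u(x)\,\nu_u(dx_u). \tag{2}$$
The moves differ in the choice of the measures $\nu_u$.

- *Gibbs move.* Take $\nu_u$ to be Lebesgue measure, so that the block is drawn from $P_{s,t}$. This is practical for linear Gaussian models.

- *Lattice move.* Let $x^\circ$ be the noise-free continuation of $x_{:s}$, given by $x_u^\circ=a_u(z^\circ_{u-1})$. For a parameter $\epsilon\in(0,1]$, define the spacing $\eta$ by
$$\eta^\alpha\triangleq1+\epsilon\sum_{u=s+1}^t|R_u(x^\circ)|^\alpha.$$
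Take $\nu_u$ to be counting measure on $\ddot x_u+\eta\mathbb Z^{n_x}$. The lattice coarsens when the particle fits the data badly, which keeps the cost bounded.

- *Pilot move.* Suppose that a deterministic tracker provides estimates $\hat x_t$, computed from $y_{1:t}$, such that for every path $x$ and every $t\ge1$,
$$|\hat x_t-x_t|\le\kappa\vartheta^t(1+|z_0|)+\kappa\sum_{u=1}^t\vartheta^{t-u}|R_u(x)|. \tag{3}$$
Draw independent points $x'_u$ with densities proportional to $e^{-\tau|x-\hat x_u|^\alpha}$, and take
$$\nu_u\triangleq\sum_{x\in\{\ddot x_u,\,x'_u\}}e^{\tau|x-\hat x_u|^\alpha}\delta_x.$$
Here $0<\tau\le2^{-\alpha}c_1$, where $c_1$ is the constant in (9), which depends only on the model.

**Lemma 1** *Under 1-A and 2-A, each block move satisfies $P_{s,t}K_t=P_{s,t}$. The pilot move needs at most $2^{p+1}L$ evaluations of the factors $\ell_u$. The lattice move can be sampled exactly, with an expected number of evaluations bounded independently of $t$, the particle and the data.*

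## 4 Convergence Study

Assumptions A and B hold throughout this section. Fix a time $t$, a record $y_{1:t}$ and an arbitrary *reference path* $\bar x$, which the algorithm does not use. Put
$$r_0\triangleq1+|\bar z_0|^\alpha,\qquad r_u\triangleq1+|R_u(\bar x)|^\alpha\quad(u\ge1).$$
Let $B\ge1$ and $\Delta\ge1$ be such that
$$r_s\le\Delta+\sqrt{t-s},\qquad\sum_{u=s}^tr_u\le\Delta+B(t-s),\qquad0\le s\le t. \tag{4}$$
Thus $B$ bounds the long-run size of the residuals, and $\Delta$ measures recent outliers. Distances to the reference path are measured by
$$e_u\triangleq|x_u-\bar x_u|^\alpha,\qquad V_s\triangleq e_{s-p+1}+\dots+e_s.$$

A constant is *structural* if it depends only on $n_x,n_y,p,\alpha,\kappa,\vartheta$ and $\tau$. The letters $c,C$ denote positive structural constants. The letter $C_*$ denotes a constant that may also depend on $L$, $W$ and $B$. All may change from line to line. None depends on $N$, $t$, $\Delta$, $y$ or $\bar x$.

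### 4.1 Stability of the posterior distribution

The first lemma says that both the posterior and the block moves pull a distant state towards the reference path.

**Lemma 2** *There are structural constants $\beta>0$ and $\lambda\in(\vartheta,1)$ such that, with $D_v\triangleq\sum_{u=0}^t\lambda^{|u-v|}r_u$, the following hold.*

*(i) We have $(\pi_0,e^{\beta V_0})\le e^{CD_0}$ and, for $0\le s\le v\le t$,*
$$P_{s,t}\,e^{\beta V_v}\le\exp\{C\lambda^{v-s}V_s+CD_v\}.$$

*(ii) Let $\theta>0$. If $L$ is large enough, and then $\epsilon$ small enough, each block move at a time $v=s+L\le t$ satisfies*
$$K_v\,e^{\beta V_v}\le\exp\{\theta\beta V_s+C_*D_s\}.$$
*The threshold for $L$ depends only on $\theta$ and structural constants. The threshold for $\epsilon$ depends also on $L$.*

The next lemma compares the likelihoods of the future observations from different states.

**Lemma 3** *Let $\bar H_s\triangleq H_{s,t}/H_{s,t}(\bar z_s)$. There is a structural constant $C_0$ such that*
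$$\exp\{-C_0V_s-CD_s\}\le\bar H_s\le\exp\{\beta V_s/32+CD_s\},\qquad 0\le s\le t.$$

Let $\mathcal B_{t,m}$ be the set of bounded Borel functions of the path that depend only on the coordinates $x_u$ with $t-m\le u\le t$. Taking $m=0$ gives the filtering problem.

**Lemma 4** *There is $\rho\in(0,1)$, depending only on $B$ and structural constants, such that for all $f\in\mathcal B_{t,m}$ and $0\le s\le t$,*
$$|P_{s,t}f(x_{:s})-P_{s,t}f(\bar x_{:s})|\le3\|f\|\,e^{\Delta+m}\rho^{t-s}(1+V_s).$$

### 4.2 Bounds for mean square errors

Since no move crosses a block boundary, the moves do not alter the mean evolution over a block. For a multiple $s$ of $L$ and $s<v\le\min(s+L,t)$, define
$$\gamma^N_v\triangleq\Big(\prod_{u=s+1}^v\frac1N\sum_{i=1}^Nw^{(i)}_u\Big)\pi^N_v,\qquad\gamma_v\triangleq\pi^N_s\Gamma_{s,v}.$$

**Lemma 5** *For any function $F$ of the path with $(\gamma_v,F^4)<\infty$,*
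$$E\big[(\gamma^N_v,F)\mid\mathcal F_s\big]=(\gamma_v,F),\qquad E\big[(\gamma^N_v-\gamma_v,F)^4\mid\mathcal F_s\big]\le\frac{C_*}{N^2}(\gamma_v,F^4).$$

Selection can favour particles that are far from the signal. The following lemma shows that the block move outweighs this effect, with bounds that do not deteriorate as $N$ grows. Put $\Lambda_s\triangleq\exp\{\Delta+\sqrt{t-s}\}$.

**Lemma 6** *There are a structural constant $L_0$ and, for each $L\ge L_0$, a number $\epsilon_0(L)>0$ with the following property. If $L\ge L_0$, $\epsilon\le\epsilon_0(L)$ and $N\ge16C_0/\beta$, then for every multiple $s\le t$ of $L$,*
$$E\big[(\pi^N_s,e^{\beta V_s})\big]\le\Lambda_s^{C_*},\qquad E\big[e^{16C_0(\pi^N_s,V_s)}\big]\le\Lambda_s^{C_*}.$$

Lemmas 2 to 6 lead to the main result.

**Theorem 1** *Suppose that Assumptions A and B hold and that $L\ge L_0$. If the lattice move is used, suppose also that $\epsilon\le\epsilon_0(L)$. If some path $\bar x$ satisfies (4), then for all $N\ge1$, $m\ge0$ and $f\in\mathcal B_{t,m}$,*
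$$E\Big[\big((\pi^N_t,f)-(\pi_t,f)\big)^2\Big]\le e^{C_*\Delta+2m}\,\frac{\|f\|^2}N. \tag{5}$$
*In particular, if some path has $r_u\le B$ for all $u$, then (5) holds with $\Delta=B$ at every time $t$.*

The record in Theorem 1 need not come from the model.

### 4.3 Observations generated by the model

When the data do come from (1), the signal itself can serve as the reference path. Its residuals are unbounded, but the effect of each outlier fades.

**Theorem 2** *Take a model and an algorithm as in Theorem 1, and let $Y$ be generated by (1). There are $b\in(0,1]$ and random variables $c_t$, not depending on $N$, with $\sup_tE[c_t^b]<\infty$, such that almost surely, for all $t,N,m$ and $f\in\mathcal B_{t,m}$,*
$$E\Big[\big((\pi^N_t,f)-(\pi_t,f)\big)^2\,\Big|\,Y_{1:t}\Big]\le c_t\,e^{2m}\,\frac{\|f\|^2}N.$$

Hence, for fixed $m$ and $\|f\|\le1$, the scaled error $\sqrt N\,(\pi^N_t-\pi_t,f)$ is bounded in probability uniformly in both $t$ and $N$. Since $\min(4,x)\le4x^b$, the mean square error averaged over the data is $O(N^{-b})$ uniformly in $t$. We do not claim that $b=1$.

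## 5 Applications

### 5.1 Some detectable models

In each case below, 3-A and (3) follow by iterating a one-step inequality, after enlarging $\kappa$ and $\vartheta$ if necessary.

- *Nonlinear autoregressions in noise.* Let $h_t(z_t)=x_t$, with any uniformly Lipschitz $a_t$. Then $|x_t-x'_t|\le|R_t(x)-R_t(x')|$, and $\hat x_t=y_t$ is a pilot.

- *Hidden dissipative components.* Let $p=1$, $x=(x^1,x^2)$ and $h(x)=x^1$. Suppose that $a=(a^1,a^2)$ is Lipschitz and that $a^2(x^1,\cdot)$ is a $\vartheta$-contraction for each $x^1$. The residuals control differences in $x^1$, and differences in $x^2$ then contract. A pilot is $\hat x_t=(y_t,a^2(\hat x_{t-1}))$, with $\hat x_0=0$.

- *Models with a contracting observer.* Let $p=1$, let $a,h$ be Lipschitz, and suppose that $a-Gh$ is a strict contraction in some norm for some matrix $G$. Write $a=(a-Gh)+Gh$, and note that differences of $h$ are differences of residuals. A pilot is $\hat x_{t+1}=a(\hat x_t)+G(y_t-h(\hat x_t))$, with $\hat x_1=a(0)$.

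### 5.2 Linear Gaussian models

Let $X_t=AX_{t-1}+\xi_t$ and $Y_t=HX_t+\omega_t$, with Gaussian $\pi_0$ and Gaussian noises of fixed nonsingular covariances. The pair $(A,H)$ is detectable in the classical sense exactly when some $A-GH$ has spectral radius below one. This is the third case above.

By the *basic method* we mean the prior importance distribution, multinomial selection, the Gibbs move at multiples of $L$, and no other move.

**Theorem 3** *If $(A,H)$ is detectable, Theorems 1 and 2 apply to the basic method for all large $L$. If it is not, then for every $L$, every $N$ and every record, the basic method satisfies*
$$\liminf_{t\to\infty}\ \sup_{f\in\mathcal B_{t,0},\,\|f\|\le1}E\Big[\big((\pi^N_t,f)-(\pi_t,f)\big)^2\Big]\ge\frac12.$$

### 5.3 Tracking without the MCMC step

Consider a scalar target whose acceleration is a random walk:
$$X_t=3X_{t-1}-3X_{t-2}+X_{t-3}+\xi_t,\qquad Y_t=X_t+\omega_t. \tag{6}$$
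Here $\xi_t\sim\mathcal N(0,1)$, $\omega_t\sim\mathcal N(0,\sigma^2)$ and $\pi_0$ is Gaussian. This is the first case of Section 5.1, so Theorem 2 applies once a block move is used.

**Theorem 4** *Let the data be generated by (6), omit Step 3, and let $N\ge1$ be arbitrary. Then $\min_i|z^{(i)}_t-Z_t|\to\infty$ almost surely in each of the following cases:*

*(i) the prior importance distribution and multinomial selection are used, and $\sigma>0$;*

*(ii) the optimal importance distribution and any selection scheme are used, and $\sigma>1$.*

For instance, let $f_t$ be the indicator of $\{|z_t-y_{t-2:t}|\le M\}$. Then $(\pi^N_t,f_t)\to0$ in probability, whereas $E(\pi_t,f_t)$ is close to one for large $M$.

## 6 Discussion

The MCMC step was introduced to restore diversity after selection. The results above give it a second role: it acts as a feedback that keeps the particles near the signal. With this feedback, the hypothesis that makes the Kalman filter stable also gives the Monte Carlo rate uniformly in time.

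The results have limits. The constants are crude, and we make no claim about their dependence on dimension. The test functions involve only recent states, because early parts of the paths are never moved again. The global Lipschitz condition excludes the bilinear speech model of Crisan & Doucet (2000). We have also not treated single-site sweeps over a sliding window, or moves that depend on the population.

## A Proofs of Lemmas and Theorems

**Preliminary estimates.** By 1-A and 2-A,
$$e^{-C(V_{u-1}+e_u+r_u)}\le\ell_u\le\kappa^2e^{-c|R_u(x)|^\alpha}. \tag{7}$$
Call $\{e_u\le1,\ s<u\le v\}$ the *tube* over $(s,v]$. Its volume is at least $c^{v-s}$, and on it
$$\prod_{u=s+1}^v\ell_u\ge\exp\Big\{-C_0V_s-C\sum_{u=s+1}^vr_u\Big\}. \tag{8}$$
It matters that $C_0$ does not depend on $v-s$. We take one structural $C_0\ge\beta$ that serves both here and in Lemma 3.

Apply 3-A to $x$ and $\bar x$, raise to the power $\alpha$ using Jensen's inequality, and sum over time. For $i<j$ this gives
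$$\sum_{u=i+1}^je_u\le CV_i+C\sum_{u=i+1}^j\big(|R_u(x)|^\alpha+r_u\big).$$
Together with (7), this yields a constant $c_1>0$, depending only on the model, such that
$$\prod_{u=i+1}^j\ell_u\le\exp\Big\{-2c_1\sum_{u=i+1}^je_u+CV_i+C\sum_{u=i+1}^jr_u\Big\}. \tag{9}$$

Once $\lambda$ is fixed, we have $1\le r_s\le D_s$ and $D_u\le\lambda^{-|u-s|}D_s$. Moreover (4) gives
$$D_s\le C(\Delta+\sqrt{t-s}),\qquad\sum_{u=s}^tD_u\le C\sum_{u=s}^tr_u+CD_s\le C\big(\Delta+B(t-s)\big). \tag{10}$$

**Proof of Lemma 1.** Invariance is clear for the Gibbs move. The spacing $\eta$ depends only on $z_s$ and the data. So the lattice move samples from $P_{s,t}$ conditionally on the residues of the block modulo $\eta$, and it is invariant.

For the pilot move, let $\varphi_u$ be the density of $x'_u$. If the block has law $P_{s,t}$, its joint density with $x'$ is proportional to
$$\prod_u\frac{\ell_u(x)}{\varphi_u(x_u)}\;\prod_u\varphi_u(x_u)\varphi_u(x'_u).$$
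The second product is unchanged by exchanging $x_u$ and $x'_u$. Hence (2) is the conditional law of the block given the unordered pairs $\{x_u,x'_u\}$, which proves invariance. Each $\ell_u$ takes at most $2^{p+1}$ values on these pairs, and a forward–backward pass samples (2).

It remains to bound the cost of the lattice move. In this paragraph constants may depend on $L$ and $\epsilon$. Index the lattice by $x^k=x^0+\eta k$, $k\in\mathbb Z^{n_xL}$, where $x^0$ is a point nearest to $x^\circ$. Put $m_k\triangleq\prod_u\ell_u(x^k)$. Since $\sum_u|R_u(x^\circ)|^\alpha\le\eta^\alpha/\epsilon$, we have $m_0\ge e^{-C\eta^\alpha}$. The inequality $|x_u-x^\circ_u|\le\kappa|z_{u-1}-z^\circ_{u-1}|+|R_u(x)|$ gives $m_k\le Ce^{-c|x^k-x^\circ|^\alpha}$. As $\eta\ge1$, there is a constant $k_0$ such that
$$m_k\le m_0e^{-c|k|^\alpha}\qquad\text{for }|k|>k_0.$$
Use rejection sampling, with envelope $m_k$ for $|k|\le k_0$ and $m_0e^{-c|k|^\alpha}$ otherwise. The acceptance probability is at least $(1+\sum_ke^{-c|k|^\alpha})^{-1}$. ■

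**Proof of Lemma 2.** We first prove an inequality that covers all cases. Let $s\le v\le T\le t$. Let $\nu_u$ be measures and $\sigma_u\ge0$ numbers with
$$\nu_u(e_u\le\sigma_u)\ge e^{-\sigma_u},\qquad\int e^{-c_1e_u}\,d\nu_u\le e^{\sigma_u}.$$
Fix $x_{:s}$, and let $E^\nu$ denote expectation under the probability proportional to $\prod_{u=s+1}^T\ell_u\,\nu_u(dx_u)$. Put $\tilde r_u\triangleq r_u+\sigma_u$. We claim that there are structural $\beta_0$ and $\lambda$ such that
$$E^\nu e^{\beta_0V_v}\le\exp\Big\{C\lambda^{v-s}V_s+C\sum_{u=s+1}^T\lambda^{|u-v|}\tilde r_u\Big\}. \tag{11}$$
The case $v=s$ is trivial, so assume $v>s$.

*An estimate on one interval.* For $s\le i<j\le T$, put $j^+\triangleq\min(j+p,T)$ and $V^+_j\triangleq\sum_{u=j+1}^{j^+}e_u$. Given the coordinates outside $(i,j]$, those inside have a law proportional to
$$\prod_{u=i+1}^{j^+}\ell_u\ \prod_{u=i+1}^j\nu_u(dx_u).$$
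Restricting to $\{e_u\le\sigma_u,\ i<u\le j\}$ and using (7), we see that the mass of this measure is at least
$$\exp\Big\{-C\Big(V_i+V^+_j+\sum_{u=i+1}^{j^+}\tilde r_u\Big)\Big\}.$$
By (9) and $\ell_u\le\kappa^2$, the integral of $\exp\{c_1\sum_{u=i+1}^je_u\}$ against it is at most $\exp\{CV_i+C\sum_{u=i+1}^j\tilde r_u\}$. Therefore $E^\nu e^{F_{i,j}}\le1$, where, for a structural $C_1$,
$$F_{i,j}\triangleq c_1\sum_{u=i+1}^je_u-C_1\Big(V_i+V^+_j+\sum_{u=i+1}^{j^+}\tilde r_u\Big).$$

*Averaging over the interval.* Let $G$ be an auxiliary integer variable with $\Pr(G\ge n)=\lambda^n$ for $n\ge0$. Take $i=\max(s,v-1-G)$ and $j=\min(T,v+G)$. Let $\bar F$ be the average of $F_{i,j}$ over $G$. By convexity, $E^\nu e^{\bar F}\le1$. For $s<u\le T$:

- $e_u$ occurs in the first sum with probability $\lambda^{|u-v|}$;
- $e_u$ occurs in $V_i+V_j^+$ with probability at most $p(1-\lambda)\lambda^{|u-v|-p}$;
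- $\tilde r_u$ occurs with probability at most $\lambda^{|u-v|-p}$.

Each term of $V_s$ occurs in $V_i$ with probability at most $\lambda^{v-s-p}$. Choose $\lambda\in(\vartheta,1)$ so that $C_1p(1-\lambda)\lambda^{-p}\le c_1/2$. Then
$$\bar F\ge\frac{c_1}2\sum_{u=s+1}^T\lambda^{|u-v|}e_u-C\lambda^{v-s}V_s-C\sum_{u=s+1}^T\lambda^{|u-v|}\tilde r_u.$$
This proves (11) with $\beta_0=c_1\lambda^p/2$. Indeed, terms of $V_v$ with index at most $s$ exist only if $v-s<p$, and they are then absorbed in $C\lambda^{v-s}V_s$. By Jensen's inequality, (11) also holds for any $\beta\le\beta_0$, with the exponent on the right multiplied by $\beta/\beta_0$.

*The three choices of $\nu_u$.* For Lebesgue measure we may take $\sigma_u=C$. With $T=t$ this gives the second bound of (i). The first follows from 1-A when $\beta$ is small. With $T=v=s+L$ we obtain (ii) for the Gibbs move, once $C\lambda^L\le\theta\beta/2$.

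For the lattice move we may take $\sigma_u=C\eta^\alpha$, because $\eta\ge1$. By 2-A,
$$|x^\circ_u-\bar x_u|\le\kappa|z^\circ_{u-1}-\bar z_{u-1}|+|R_u(\bar x)|.$$
Hence $\eta^\alpha\le1+\epsilon C_L(V_s+D_s)$, where $C_L$ depends only on $L$ and the model. This gives (ii) for small $\epsilon$.

For the pilot move, (3) gives $|\hat x_u-\bar x_u|^\alpha\le CD_u$. Since $2^\alpha\tau\le c_1$, each of the two atoms contributes at most $e^{CD_u}$ to $\int e^{-c_1e_u}d\nu_u$, wherever it lies. The atom $x'_u$ has mass at least one. So we may take
$$\sigma_u=C\big(D_u+|x'_u-\hat x_u|^\alpha\big).$$
Apply (11) conditionally on $x'$. Take $\beta$ so small that each $|x'_u-\hat x_u|^\alpha$ has coefficient at most $\tau/2$ in the exponent. This choice does not involve $L$. Integrating over $x'$ costs a factor $C^L$, and (ii) follows. ■

**Proof of Lemma 3.** Lemma 2(i) and Jensen's inequality give
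$$P_{s,t}V_v\le C\lambda^{v-s}V_s+CD_v. \tag{12}$$
Only the factors $\ell_u$ with $u\le s+p$ involve $z_s$. So, for two values $z,z'$ of $z_s$, the ratio $H_{s,t}(z)/H_{s,t}(z')$ is the expectation under $P_{s,t}(z',\cdot)$ of
$$\prod_{u=s+1}^{\min(s+p,t)}\frac{\ell_u(z,x_{s+1:u})}{\ell_u(z',x_{s+1:u})}.$$
By (7), (12) and Jensen's inequality,
$$H_{s,t}(z)/H_{s,t}(z')\ge\exp\{-C(V_s(z)+V_s(z')+D_s)\}. \tag{13}$$
Taking $z'=\bar z_s$ gives the lower bound.

For the upper bound, let $n\ge p$ and suppose first that $v\triangleq s+n\le t$. By Markov's inequality, the event $\{V_v\le2P_{s,t}V_v\}$ carries at least half of the mass $H_{s,t}$. On this event we bound $H_{v,t}$ by (13). Using (12) and $H_{s,v}\le\kappa^n$, we get
$$H_{s,t}\le2\kappa^n\exp\{C\lambda^nV_s+CD_v\}\,H_{v,t}(\bar z_v),$$
with $C$ independent of $n$. Fix a structural $n\ge p$ for which the coefficient of $V_s$ is at most $\beta/32$ here, and at most $1/4$ in (12). Then
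$$H_{s,t}\le\exp\{\beta V_s/32+CD_s\}\,H_{v,t}(\bar z_v). \tag{14}$$
Integrating over the tube, with (8) and the lower bound already proved, gives $H_{s,t}(\bar z_s)\ge e^{-CD_s}H_{v,t}(\bar z_v)$. The upper bound follows.

If $t-s<n$, use instead $H_{s,t}\le\kappa^n$ and $H_{s,t}(\bar z_s)\ge e^{-CD_s}$. ■

**Proof of Lemma 4.** We shall have $\rho\ge e^{-1}$, so the claim is trivial if $s>t-m$. Otherwise keep $n$ from the previous proof. Put $s_k\triangleq s+kn$ for $0\le k\le K\triangleq\lfloor(t-m-s)/n\rfloor$.

Under $P_{s,t}$ the states $z_{s_k}$ form a Markov chain. By (12), the conditional mean of $V_{s_{k+1}}$ is at most $V_{s_k}/4+b_k$, where $b_k\triangleq CD_{s_k}\ge D_{s_k}$. By (10), there is a structural $C_2\ge1$ with
$$\sum_{k<K}b_k\le C_2\big(\Delta+B(t-s)\big).$$

By (8), (14) and Lemma 3, the conditional density of $x_{s_k+1:s_{k+1}}$ is at least $\exp\{-C(V_{s_k}+D_{s_k})\}$ on the tube. Put $M\triangleq24nC_2B$. Since $n\ge p$, there is $\chi\in(0,1]$, depending only on $M$ and structural constants, with the following property. If $b_k\le M$, the transition laws from any two states with $V_{s_k}\le M$ overlap by at least $\chi$.

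Run two copies of the chain, from $z_s$ and from $\bar z_s$, with a maximal coupling at each step. Let $S_k$ be the sum of their values of $V_{s_k}$. Set $d_k\triangleq1+\chi S_k/M$ if the two states differ, and $d_k\triangleq0$ otherwise. When they differ, we claim that
$$E[d_{k+1}\mid\text{past}]\le1-\frac\chi4+\frac{\chi S_k}{2M}+\frac{3\chi b_k}M\le\Big(1-\frac\chi4+\frac{3\chi b_k}M\Big)d_k.$$
Indeed, the left side is at most the probability of not meeting plus $\chi(S_k/4+2b_k)/M$. If $S_k\le M$ and $b_k\le M$, that probability is at most $1-\chi$. Otherwise $\chi(S_k/4+b_k)/M\ge\chi/4$, which again gives the first inequality. The second holds because $1-\chi/4\ge1/2$ and $d_k\ge1$.

Iterating, and setting $\rho\triangleq e^{-\chi/(8n)}$, we find
$$Ed_K\le(1+V_s)\exp\Big\{-\frac{\chi K}4+\frac{\chi(t-s)}{8n}+\Delta\Big\}\le e^{1/4}(1+V_s)\,e^{\Delta+m}\rho^{t-s}.$$
If $d_K=0$, the two paths can be continued identically, and they then agree on the coordinates on which $f$ depends. So the difference to be bounded is at most $2\|f\|\,Ed_K$. ■

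**Proof of Lemma 5.** Follow the unnormalized particle measure through the $3(v-s)$ elementary steps. Each step turns a measure $\mu$ into
$$\mu'=\frac1N\sum_im_i\delta_{x^{(i)}},$$
where the pairs $(m_i,x^{(i)})$ are conditionally independent and $0\le m_i\le W^L$. By Assumptions B, the conditional mean of $\mu'$ is $\mu\Gamma_{u-1,u}$, $\mu$ or $\mu K_u$, according to the step. Since $\Gamma_{s,u}K_u=\Gamma_{s,u}$, the product of all these kernels is $\Gamma_{s,v}$. This proves the first claim.

Let $U$ be the product of the kernels that follow a given step. Then $(\gamma^N_v-\gamma_v,F)$ is the sum, over the steps, of the conditionally centred variables $(\mu',UF)$. For independent variables $\zeta_i$,
$$E\Big(\sum_{i=1}^N(\zeta_i-E\zeta_i)\Big)^4\le48N\sum_{i=1}^NE\zeta_i^4.$$
Also $U1\le\kappa^L$, so $(UF)^4\le\kappa^{3L}U(F^4)$. Given $\mathcal F_s$, the fourth moment of each term is therefore at most
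$$\frac{48(W\kappa)^{3L}}{N^2}\,E\big[(\mu',U(F^4))\mid\mathcal F_s\big]=\frac{48(W\kappa)^{3L}}{N^2}\,(\gamma_v,F^4).$$
Minkowski's inequality completes the proof. ■

**Proof of Lemma 6.** Define the structural constants
$$\theta'\triangleq\frac1{2(1+3C_0/\beta)},\qquad\theta\triangleq\frac{\beta\theta'}{16C_0}\le\theta'.$$
Take $L_0\ge p$ and $\epsilon_0(L)$ from Lemma 2(ii) for this $\theta$. Let $v=s+L\le t$, and put
$$A_s\triangleq(\pi^N_s,e^{\beta V_s}),\qquad A'\triangleq(\pi^N_v,e^{\beta V_s}),\qquad g\triangleq(\gamma_v,1).$$
Thus $A'$ is an average over the ancestors, at time $s$, of the particles alive at time $v$. It is known before the block move.

*Effect of selection.* By (8) and two applications of Jensen's inequality,
$$\kappa^L\ge g\ge\exp\{-C_0(\pi^N_s,V_s)-C_*D_s\}\ge A_s^{-C_0/\beta}e^{-C_*D_s}.$$
On the event $\{(\gamma^N_v,1)\ge g/2\}$ we have $A'\le2(\gamma^N_v,e^{\beta V_s})/g$. By Lemma 5, the complement has conditional probability at most $C_*N^{-2}g^{-3}$. There we use $A'\le NA_s$, which holds because every ancestor is one of the $N$ particles at time $s$. The factor $N$ is absorbed by the small probability, and
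$$E[A'\mid\mathcal F_s]\le2\kappa^LA_sg^{-1}+C_*A_sg^{-3}\le e^{C_*D_s}A_s^{1+3C_0/\beta}.$$
The exponent of $A_s$ depends on neither $N$ nor $L$. By Jensen's inequality,
$$E\big[(A')^{\theta'}\mid\mathcal F_s\big]\le e^{C_*D_s}A_s^{1/2}. \tag{15}$$

*Effect of the move.* Let $E'$ denote expectation over the block move alone. By Lemma 2(ii), Jensen's inequality and $A'\ge1$,
$$E'A_v\le e^{C_*D_s}(A')^{\theta}\le e^{C_*D_s}(A')^{\theta'}.$$
The particles move independently and $16C_0/N\le\beta$. Hence
$$E'e^{16C_0(\pi^N_v,V_v)}\le\prod_{i=1}^N\Big(K_ve^{\beta V_v}\big(\ddot x^{(i)}_{:v}\big)\Big)^{16C_0/(N\beta)}\le e^{C_*D_s}e^{\theta'\beta(\pi^N_v,V_s)}\le e^{C_*D_s}(A')^{\theta'}.$$
By (15), both $EA_v$ and $Ee^{16C_0(\pi^N_v,V_v)}$ are at most $e^{C_*D_s}(EA_s)^{1/2}$.

At time $0$, both quantities are at most $e^{CD_0}$, by Lemma 2(i) and independence. By induction, their logarithms at time $s$ are at most
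$$C_*\sum_{0\le k\le s/L}2^{-k}D_{s-kL}.$$
By (10), this is at most $C_*(\Delta+\sqrt{t-s})$. ■

**Proof of Theorem 1.** We may assume $\|f\|=1$. We may also assume $N\ge16C_0/\beta$, since the squared error never exceeds $4$. For a measure $\mu$ on paths up to time $v$, put
$$\Phi_v(\mu)\triangleq\frac{(\mu,\bar H_v\,P_{v,t}f)}{(\mu,\bar H_v)}.$$
Set $\gamma^N_0\triangleq\pi^N_0$ and $\gamma_0\triangleq\pi_0$. Let $v$ run over $t$ and the multiples of $L$ below $t$, and let $s$ denote the predecessor of $v$ in this list. We have $\Phi_0(\gamma_0)=(\pi_t,f)$, $\Phi_t(\gamma^N_t)=(\pi^N_t,f)$ and $\Phi_v(\gamma_v)=\Phi_s(\gamma^N_s)$. Therefore
$$(\pi^N_t,f)-(\pi_t,f)=\sum_v\big[\Phi_v(\gamma^N_v)-\Phi_v(\gamma_v)\big].$$

Fix $v$. Put $\psi\triangleq P_{v,t}f-P_{v,t}f(\bar x_{:v})$ and $J\triangleq(\pi^N_v,\bar H_v\psi)/(\pi^N_v,\bar H_v)$. A direct computation gives
$$\Phi_v(\gamma^N_v)-\Phi_v(\gamma_v)=\frac{(\gamma^N_v-\gamma_v,\bar H_v\psi)-J\,(\gamma^N_v-\gamma_v,\bar H_v)}{(\gamma_v,\bar H_v)}. \tag{16}$$
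Let $\rho_v\triangleq3e^{\Delta+m}\rho^{t-v}$. Let $G_v\triangleq\bar H_v(1+V_v)$ for $v<t$, and $G_t\triangleq1$. Lemmas 3 and 4, with the trivial bound $|\psi|\le2$ when $v=t$, give
$$\bar H_v\le G_v,\qquad|\bar H_v\psi|\le\rho_vG_v,\qquad G_v\le\Lambda_v^{C_*}e^{\beta V_v/16}.$$
We now bound the parts of (16) in the norms $\|\cdot\|_q$ of $L^q$, using $\Lambda_s\le C_*\Lambda_v$.

*The fluctuations.* If $0<v<t$, then $v=s+L$, and Lemma 2(ii) for the Gibbs move gives $(\gamma_v,G_v^4)\le\Lambda_v^{C_*}A_s$. So $E(\gamma_v,G_v^4)\le\Lambda_v^{C_*}$ by Lemma 6. The same bound is trivial for $v=t$, and follows from Lemma 2(i) for $v=0$. Lemma 5, or independence when $v=0$, now gives
$$\|(\gamma^N_v-\gamma_v,F)\|_4\le\Lambda_v^{C_*}N^{-1/2}\qquad\text{whenever }|F|\le G_v.$$

*The denominator.* For $v>0$ we have $\bar H_v\ge e^{-CD_v}$ on the tube over $(s,v]$, because either $v-s=L\ge p$ or $v=t$. By (8) and Jensen's inequality,
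$$(\gamma_v,\bar H_v)^{-1}\le\Lambda_v^{C_*}e^{C_0(\pi^N_s,V_s)}.$$
By Lemma 6, the $L^8$ norm of this variable is at most $\Lambda_v^{C_*}$. For $v=0$, the same bound follows from Lemmas 2(i) and 3.

*The ratio $J$.* For $v<t$, Lemma 3 and Jensen's inequality give
$$|J|\le\rho_v\Lambda_v^{C_*}A_v^{1/16}e^{C_0(\pi^N_v,V_v)}.$$
Lemma 6 and the Cauchy–Schwarz inequality yield $\|J\|_8\le\rho_v\Lambda_v^{C_*}$. For $v=t$, simply $|J|\le2\le\rho_t$.

By Hölder's inequality with exponents $8$, $8$ and $4$, the $L^2$ norm of (16) is at most $\rho_v\Lambda_v^{C_*}N^{-1/2}$. Summing over $v$,
$$\|(\pi^N_t,f)-(\pi_t,f)\|_2\le\frac{e^{C_*\Delta+m}}{\sqrt N}\sum_{k\ge0}\rho^ke^{C_*\sqrt k}.$$
The series converges and $\Delta\ge1$, so (5) follows. ■

**Proof of Theorem 2.** Take $\bar x=X$. The variables $r_u$ are then independent. By 1-A there are $0<b_1\le b_2$ with $Ee^{b_1r_u}\le e^{b_2}$ for all $u$. Put $B\triangleq2b_2/b_1$, and let $\Delta_t$ be the smallest $\Delta$ satisfying (4). Markov's inequality and a union bound give
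$$\Pr(\Delta_t>x)\le e^{b_2-b_1x}\sum_{n\ge0}\big(e^{-b_1\sqrt n}+e^{-b_2n}\big),$$
uniformly in $t$. Apply Theorem 1 to each realization, with $c_t\triangleq e^{C_*\Delta_t}$. Any $b\le1$ with $0<b<b_1/C_*$ will do. ■

**Proof of Theorem 3.** The detectable case follows from Section 5.1. Suppose that $(A,H)$ is not detectable. In suitable coordinates,
$$A=\begin{pmatrix}A_{11}&0\\A_{21}&A_{22}\end{pmatrix},\qquad H=(H_1\ \ 0),$$
and $A_{22}$ has an eigenvalue of modulus at least one.

Condition on $X_0$, on the first block of each $\xi_u$, and on the $\omega_u$. These variables determine the observations. Given them, the second block of $X_t$ has covariance $\sum_{k<t}A_{22}^kS(A_{22}^k)^\top$ with $S$ positive definite, and its trace tends to infinity. So the covariance $\Sigma_t$ of $x_t$ under $\pi_t$, which does not depend on the record, satisfies $\|\Sigma_t\|\to\infty$. Choose vectors $\phi_t\to0$ with $\phi_t^\top\Sigma_t\phi_t\to\infty$, and put $F_t\triangleq\exp\{\mathrm i\phi_t^\top x_t\}$. Then $(\pi_t,F_t)\to0$.

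Let $d_t\triangleq\max_{i,j}\max_{u\le t}|x^{(i)}_u-x^{(j)}_u|$ be the diameter of the population at time $t$. Steps 1 and 3 apply to every particle the same affine map, whose linear part is bounded uniformly in $t$, and add Gaussian noise of bounded covariance. Selection does not increase the diameter. It reduces it to zero with conditional probability at least $N^{1-N}$. Thus, for $0<q\le1$ and constants $M,M'$ not depending on $t$ or $q$,
$$Ed_t^q\le M^q(1-N^{1-N})\,Ed_{t-1}^q+M'.$$
For small $q$ this bounds $Ed_t^q$ uniformly in $t$. Hence $|(\pi^N_t,F_t)|\to1$ in probability, and $E|(\pi^N_t-\pi_t,F_t)|^2\to1$. The real or the imaginary part of $F_t$ accounts for at least half of this. ■

**Proof of Theorem 4.** In this proof, $e_t\triangleq x_t-X_t$ is the signed error of a path and $\nabla e_t\triangleq e_t-e_{t-1}$. Constants may depend on $N$ and $\sigma$.

Let $\mathcal L$ be the event that $\min_i|z_t^{(i)}-Z_t|\to\infty$. By Lévy's zero–one law, it suffices to show the following. For each $M$, the conditional probability of $\mathcal L$ given the past is bounded below whenever $\min_i|z_t^{(i)}-Z_t|\le M$.

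**Case (i).** For $N=1$, the error $e_t$ is Gaussian with variance of order $t^5$, and the Borel–Cantelli lemma gives the result. Let $N\ge2$. For a large integer $T$, let $O_T$ be the open set of error states with
$$|e-T^3|<1,\qquad|\nabla e-T^2|<1,\qquad|\nabla^2e|<1.$$
Suppose that one particle is within $M$ of the signal. With probability bounded below in terms of $M$ and $T$, its next three noises lead it into $O_T$, while all $N$ indices select it each time. Here we use that its normalized weight is at least its likelihood divided by $N\|g_t\|$.

So it suffices to show that, for some $T$, a population concentrated at one point of $O_T$ escapes with probability at least $1/2$. The error process is time-homogeneous, so we may label the starting time $T$.

*The greedy chain.* Put $b_t\triangleq3e_{t-1}-3e_{t-2}+e_{t-3}$. If all particles coincide at time $t-1$, Step 1 produces the errors $b_t-\xi_t+\xi^{(i)}_t$, where the $\xi^{(i)}_t$ are independent standard normal variables. The *greedy chain* keeps the one that minimizes $\operatorname{sgn}(b_t)\xi^{(i)}_t$, where $\operatorname{sgn}(0)=1$. It satisfies
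$$\nabla^3e_t=e_t-b_t=-\operatorname{sgn}(b_t)\,\zeta_t.$$
The $\zeta_t$ are i.i.d. Each is the sum of a standard normal variable and an independent maximum of $N$ such variables, so its mean $\mu$ is positive.

Given the past, the population departs from the greedy chain at time $t$ with probability at most $C/|b_t|$. To see this, note that outside an event of probability at most $C/|b_t|$, all noises at time $t$ are smaller than $|b_t|/6$ in modulus. The weight of particle $j$ relative to the greedy particle $i$ is then at most
$$\exp\big\{-|b_t|\,|\xi^{(j)}_t-\xi^{(i)}_t|/(2\sigma^2)\big\}.$$
For each fixed pair $i\ne j$, this expression has mean at most $C/|b_t|$.

Since $\sum t^{-5/4}<\infty$, it remains to prove that the greedy chain satisfies
$$\Pr\big(|b_t|>t^{5/4}\text{ for all }t>T\big)\to1\qquad\text{as }T\to\infty, \tag{17}$$
uniformly over starting points in $O_T$.

*A growing quadratic form.* Put $S_t\triangleq\frac12\nabla e_t\nabla e_{t-1}-e_{t-1}\nabla^2e_t$. Then $S_T\ge T^4/3$ for large $T$, and
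$$S_t-S_{t-1}=-\tfrac12(e_{t-1}+e_{t-2})\nabla^3e_t=\tfrac12(e_{t-1}+e_{t-2})\operatorname{sgn}(b_t)\,\zeta_t.$$
Let $\mathcal M_t$ be the sum of these increments over $(T,t]$, with each $\zeta_u$ replaced by $\zeta_u-\mu$. It is a martingale with $E\mathcal M_t^2\le Ct^7$.

Let $\Omega_T$ be the event on which both of the following hold:

- $|\mathcal M_t|\le t^{15/4}$ for all $t\ge T$;
- $\sum_{u=v+1}^{v+n}|\zeta_u|\le(1+E|\zeta_{T+1}|)\,n$ for all $v\ge T$ and $n\ge\sqrt v$.

Doob's inequality on dyadic intervals and Chernoff's bound give $\Pr(\Omega_T)\to1$. On $\Omega_T$ we have $|\zeta_t|\le Ct$ and $|\nabla^ke_t|\le Ct^{3-k}$ for $k=0,1,2$. Consequently,
$$S_t\ge T^4/3+\mu\sum_{u=T+1}^t|e_u|-Ct^{15/4}. \tag{18}$$

Still on $\Omega_T$, for $v\ge T$, $n\ge\sqrt v$ and $1\le j\le n$,
$$e_{v+j}=e_v+j\nabla e_v+\tfrac12j(j+1)\nabla^2e_v+O(n^3).$$
Let $Q\triangleq\max(|e_v|,n|\nabla e_v|,n^2|\nabla^2e_v|)$, so that $S_v\le CQ^2/n^2$. By equivalence of norms on quadratic polynomials, when $S_v\ge0$,
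$$\sum_{j=1}^n|e_{v+j}|\ge cnQ-Cn^4\ge cn^2\sqrt{S_v}-Cn^4. \tag{19}$$

Fix a small $\gamma>0$, and then take $T$ large. We show by induction that $S_t\ge\gamma t^4$ on $\Omega_T$ for all $t\ge T$. For $t\le2T$ this follows from (18). For $t>2T$, put $n=\lceil\gamma^{1/3}t\rceil$. The interval $[t/2,t]$ contains at least $t/(4n)$ disjoint windows of length $n$. By (19) and the induction hypothesis, each contributes at least $cn^2\sqrt\gamma\,t^2$ to the sum in (18). Hence
$$S_t\ge c\gamma^{5/6}t^4-Ct^{15/4}\ge\gamma t^4.$$

*Crossings of zero.* Suppose that $\Omega_T$ holds and $|b_t|\le t^{5/4}$. Then $|e_t|\le Ct^{5/4}$. Since $e_T$ is close to $T^3$ and $|\nabla e_u|\le Cu^2$, this forces $t-T\ge n\triangleq\lfloor\gamma t\rfloor$. Also, $S_t\ge\gamma t^4$ now gives $|\nabla e_t|\ge\sqrt\gamma\,t^2$. Over the preceding $n$ steps, $\nabla e$ changes by at most $C\gamma t^2\le\sqrt\gamma\,t^2/2$. It follows that all the $b_u$ with $t-n<u<t$ have the same sign.

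In that case $b_t$ equals a variable known at time $t-n$, plus or minus
$$\sum_{j=1}^{n-1}\binom{j+2}2\zeta_{t-j}.$$
This sum is independent of the past at time $t-n$. Its density is at most $Cn^{-5/2}$, because each $\zeta_u$ has a standard normal component. Therefore
$$\Pr\big(\Omega_T,\ |b_t|\le t^{5/4}\big)\le C\gamma^{-5/2}t^{-5/4}.$$
Summing over $t>T$ proves (17).

**Case (ii).** With the optimal importance distribution, the error of particle $i$ is extended by
$$e_t=\frac{\sigma^2}{1+\sigma^2}(3e_{t-1}-3e_{t-2}+e_{t-3})+n_t+n^{(i)}_t,\qquad n_t\triangleq\frac{\omega_t-\sigma^2\xi_t}{1+\sigma^2}.$$
Here the $n^{(i)}_t$ are i.i.d. centred Gaussian variables, independent of $n_t$. The characteristic roots $\varkappa$ of this recursion solve $(1/\varkappa-1)^3=\sigma^{-2}$. One of them satisfies
$$|\varkappa|^{-2}=1-\sigma^{-2/3}+\sigma^{-4/3}<1.$$
The corresponding left eigenvector of the companion matrix gives a complex linear function $U_t$ of $e_{t-2:t}$ such that, along every path,
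$$U_t=\varkappa U_{t-1}+n_t+n^{(i)}_t.$$

Let $m_t$ be the minimum of $|U_t|$ over the particles. Whatever the selection scheme,
$$m_t\ge|\varkappa|\,m_{t-1}-\upsilon_t,\qquad\upsilon_t\triangleq|n_t|+\max_i|n^{(i)}_t|.$$
Choose $M'$ with $\Pr(\sum_{j\ge1}|\varkappa|^{-j}\upsilon_j<M')\ge1/2$. Given $m_t>M'$, the event $\mathcal L$ has probability at least $1/2$.

Finally, condition on the past and on the $n_t^{(i)}$. The values of $n_t$ for which some extended particle has $|U_t|\le M'$ form a set of Lebesgue measure at most $2NM'$. So $m_t>M'$ with conditional probability bounded below. ■
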